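# Limits of Counterfactually Consistent Image Editing under Image–Feature Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Pan and Bareinboim (2024) state that a generator is counterfactually consistent whenever it respects the causal diagram and matches the distribution of labeled images. We study how far this guarantee can be taken, for finite features with a positive joint distribution and independent exogenous blocks. First, we show that it holds for all such distributions if and only if no bidirected path joins an edited feature to the image. In particular, it fails on the diagrams of their face experiments. Second, we prove a guarantee for every diagram under two further assumptions: the true labeling has margin $\gamma$, and the generator is $L$-Lipschitz in the Gaussian noise that the image shares with the features. Third, we prove matching worst-case lower bounds in two regimes. For a binary edited feature and independent uniform other features, the critical ratio is $\gamma/L\sim\sqrt{8\ln N}$. Here $N$ counts the joint values of the other image-confounded features in the edited feature's c-component; their domains grow, and the remaining domains are fixed and large enough. For $k$ uniform binary features, all confounded with each other and with the image, we locate the transition to within an additive $o(1)$.

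## 1 Introduction

A counterfactual image editor should change the requested feature, propagate the change to its effects, and leave the other features alone. Pan and Bareinboim (2024) formalize this task with augmented structural causal models (ASCMs). Since the edited image is not identifiable, they ask only that the counterfactual probabilities of selected features lie within their optimal bounds. They call such an estimator *Ctf-consistent*.

Their main positive result, the Counterfactually Consistent Estimation theorem in their Sec. 4, says that this property follows from respecting the diagram and fitting the observational distribution. Any finite-sample or approximate version would have to build on this implication. The next example shows that it needs a further hypothesis.

**Example 1.1.** An image consists of an animal (cow $0$, camel $1$) and a background (grass $0$, sand $1$). The only labeled feature $X$ is the animal. With $U$ a fair bit, consider
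$$\mathcal M^*:\; X\leftarrow U,\ \ \mathbf I\leftarrow (X,U),\qquad\quad \widehat{\mathcal M}:\; X\leftarrow U,\ \ \mathbf I\leftarrow (U,X).$$
In each model $X$ can be recovered from the image, so both are ASCMs. Both have the diagram $X\to\mathbf I$, $X\leftrightarrow\mathbf I$, and they induce the same $P(X,\mathbf I)$. Asked to turn a cow on grass into a camel, $\widehat{\mathcal M}$ returns a cow on sand. The probability that a cow is still a cow after $do(X=1)$ has optimal bound $[0,0]$, and the images of $\widehat{\mathcal M}$ give it the value $1/2$. ∎

The published proof infers from the fit that the two models label images in the same way. This is true for almost every *observed* image. The proof then applies it to *edited* images, which may have observational probability zero.

The example raises two questions. Which diagrams allow such a failure? Can smoothness of the generator rule it out, and how much smoothness is needed? Earlier work measures failed edits empirically (Monteiro et al., 2023; Ribeiro et al., 2023), and uses Lipschitz regularization to make neural causal bounds asymptotically valid (Tan et al., 2024). To our knowledge, neither question has been answered. Appendix B discusses related work.

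Our contributions are as follows. Throughout, features are finite and have a positive joint distribution.

1. We characterize the diagrams and edits for which an exact fit guarantees Ctf-consistency. On the remaining ones, giving every image positive probability does not protect approximate fits (Sec. 3).

2. Assuming a margin, Gaussian shared noise and a Lipschitz generator, we bound the probability of a failed edit in every diagram. The bound depends on neither the image dimension nor the latent dimension (Sec. 4).

3. We construct exact fits showing that this bound cannot be improved in general. Its threshold is attained to leading order, for suitable large feature domains, whenever a bidirected path leads from a single edited feature through another feature to the image. Under full confounding, for an edit that affects no other feature, we determine the worst-case error curve of every feature distribution with small atoms (Sec. 4.1).

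### 1.1 Preliminary

The features $\mathbf V=(V_1,\dots,V_d)$ are listed in topological order, and each has a finite domain with at least two values. We write $\mathcal X_{\mathbf A}$ for the joint domain of $\mathbf A\subseteq\mathbf V$ and assume $P(\mathbf v)>0$ for all $\mathbf v$. The image $\mathbf I$ lies in a Euclidean space or a finite subset of one. In the diagram $\mathcal G$, every feature is a parent of $\mathbf I$, and $\mathbf I$ has no children. Deleting $\mathbf I$ gives the feature diagram $\mathcal G_0$. Its *c-components* are the connected components of its bidirected edges.

**Definition 1.2 (ASCM).** A model in $\Omega(\mathcal G)$ has independent exogenous blocks, one for each bidirected clique of $\mathcal G$, including singletons. Each variable is a measurable function of its parents and the blocks of its cliques, and may ignore any of these arguments. The image mechanism $f_{\mathbf I}$, called the *renderer*, is invertible in the features: some measurable function maps $f_{\mathbf I}(\mathbf v,\mathbf u)$ to $\mathbf v$ for all $\mathbf v,\mathbf u$. ∎

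This is the exogenous structure of the neural causal models (Xia et al., 2021) that Pan and Bareinboim train. The symbols $P$ and $h$ refer to the true model $\mathcal M^*\in\Omega(\mathcal G)$ and its inverse. Thus $h$ is the true labeling, which we take to be defined on all images. A *generator* is another model $\widehat{\mathcal M}\in\Omega(\mathcal G)$, with probabilities $\widehat P$ and renderer $\widehat f$. We fix an edit $do(\mathbf X=\mathbf x')$ with $\mathbf X\subseteq\mathbf V$.

**Definition 1.3 (Ctf-consistency; Pan and Bareinboim, 2024).** Let $\mathbf W\subseteq\mathbf V$ be a *care set*. The *optimal bound* for $(\mathbf w,\mathbf w')$ is the smallest closed interval containing the probability of $\{\mathbf W=\mathbf w,\mathbf W_{\mathbf x'}=\mathbf w'\}$ in every structural causal model compatible with $\mathcal G_0$ and $P(\mathbf V)$. A generator is *Ctf-consistent* for $\mathbf W$ if $\widehat P(\mathbf V,\mathbf I)=P(\mathbf V,\mathbf I)$ and each feature query
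$$\widehat P\big(h_{\mathbf W}(\mathbf I)=\mathbf w,\ h_{\mathbf W}(\mathbf I_{\mathbf x'})=\mathbf w'\big)\tag{1}$$
lies in its optimal bound. ∎

We write $\Psi(y)=\Pr(\mathcal N(0,1)>y)$ and $z=\Psi^{-1}$, with $z(1)=-\infty$.

## 2 Rendering Errors and Exposed Features

In this section, we isolate the event on which an edit fails and the part of the diagram that controls it.

**Definition 2.1 (Fit and rendering error).** A generator is an *$\varepsilon$-fit* if $\widehat P(\mathbf V)=P(\mathbf V)$ and $\widehat P(\mathbf V,\mathbf I)$ is within total variation distance $\varepsilon$ of $P(\mathbf V,\mathbf I)$. A $0$-fit is *exact*. The *rendering error* is
$$\operatorname{err}=\widehat P\big(h(\mathbf I_{\mathbf x'})\ne\mathbf V_{\mathbf x'}\big).\qquad∎$$

In words, this is the probability that the edited image does not show the features the generator computed for it.

**Lemma 2.2.** For an $\varepsilon$-fit, every query (1) is within $\varepsilon+\operatorname{err}$ of its optimal bound. If $X_0\in\mathbf X\cap\mathbf W$, the queries with $w'_{X_0}\neq x'_0$ have optimal bound $[0,0]$ and sum to $\widehat P(h_{X_0}(\mathbf I_{\mathbf x'})\ne x_0')$. ∎

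In all our lower bounds, the wrongly rendered feature is an edited one. They are therefore violations of Ctf-consistency for every care set containing that feature.

**Definition 2.3 (Exposed features).** Let $\mathbf K$ be the union of the c-components of $\mathcal G_0$ that meet $\mathbf X$. The *exposed set* $\mathbf S$ consists of the members of $\mathbf K$ that have a bidirected edge to $\mathbf I$. Let $\mathbf S^+$ consist of $\mathbf S$ and its descendants in the subgraph induced by $\mathbf K$. Define
$$Q(\mathbf v)=\prod_{V_j\in\mathbf K}P(v_j\mid v_1,\dots,v_{j-1}),\qquad \rho(\mathbf v)=\frac{Q(\mathbf v)}{\sum_{\mathbf s\in\mathcal X_{\mathbf S^+}}Q(\mathbf s,\mathbf v_{\mathbf V\setminus\mathbf S^+})},$$
$$q_0=\min_{\mathbf v}Q(\mathbf v),\qquad q=\min_{\mathbf v}\rho(\mathbf v),\qquad N=|\mathcal X_{\mathbf S\setminus\mathbf X}|.\qquad∎$$

These quantities depend only on the edit, $\mathcal G$ and $P(\mathbf V)$. The set $\mathbf S$ is empty exactly when no bidirected path joins $\mathbf X$ to $\mathbf I$. For independent features, $\rho(\mathbf v)=P(\mathbf v_{\mathbf S^+})$.

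**Example 2.4.** The face diagram of Pan and Bareinboim has gender $F$, age $Y$ and gray hair $H$. Its feature edges are $F\leftrightarrow Y$ and $Y\to H$, and each feature has a bidirected edge to $\mathbf I$. For an edit of age, $\mathbf K=\mathbf S=\mathbf S^+=\{F,Y\}$, $N=2$ and $q=\min P(f,y)$. Their Colored MNIST diagrams have no bidirected edge at $\mathbf I$, so $\mathbf S=\emptyset$ for every edit. ∎

## 3 Inconsistency of Exact Fits

We first determine when the diagram and the fit suffice.

**Theorem 3.1 (Graphical criterion).** Fix $\mathcal G$ and $\mathbf X$.

(a) If $\mathbf S=\emptyset$, every $\varepsilon$-fit has $\operatorname{err}\le\varepsilon/q_0$. In particular, every exact fit is Ctf-consistent for every care set.

(b) If $\mathbf S\ne\emptyset$, there are $X_0\in\mathbf X$ and a true model with uniform binary features and a finite image space, with the following property. For every $\mathbf v^\circ$, some exact fit has $h(\mathbf I_{\mathbf x'})=\mathbf v^\circ$ whenever $X_0\ne x_0'$. If $v^\circ_{X_0}\ne x'_0$, this fit has $\operatorname{err}=1/2$ and is not Ctf-consistent for any care set containing $X_0$.

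(c) For every $\varepsilon\in(0,1)$, the true model in (b) can be changed so that every image has positive probability, $h$ is unchanged, and the same generators are $\varepsilon$-fits. ∎

Thus even a long bidirected path lets an exact fit produce any prescribed features. In (b), every image is in the range of the true renderer, so $\mathcal M^*$ itself forces the labels of the edited images.

On the face diagrams, the failure needs no special data set.

**Proposition 3.2.** Let $\mathbf X=\{X\}$, and suppose that $X$, $\mathbf I$ and the bidirected neighbors of $X$ form a bidirected clique. Take any true model in which at least $|\mathcal X_{\mathbf V}|$ images of probability zero have $h_X\ne x'$. Then some exact fit, with the true feature mechanisms, has $h_X(\mathbf I_{\mathbf x'})\ne x'$ whenever $X\neq x'$. ∎

The graphical hypothesis holds for every feature in both CelebA-HQ diagrams of Pan and Bareinboim. One remedy follows from Theorem 3.1.

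**Corollary 3.3.** Let $\mathcal G^-$ be $\mathcal G$ without its bidirected edges at $\mathbf I$. Then $\Omega(\mathcal G^-)$ contains an exact fit, and every exact fit in $\Omega(\mathcal G^-)$ is Ctf-consistent for all edits and care sets. ∎

This remedy has a cost. In Example 1.1, such a generator must replace the grass by sand when it draws the camel. The deleted edges are what allow an editor to keep unlabeled content that is correlated with the edited feature. We next study generators that keep them.

## 4 Counterfactually Consistent Estimation with Smooth Renderers

Let $\mathbf U$ collect the exogenous blocks whose clique contains both $\mathbf I$ and a member of $\mathbf K$. We place one restriction on the data and one on the generator.

(1) **Margin.** The true labeling has *margin* $\gamma>0$ if, $P$-almost surely, $h$ is constant on the open Euclidean ball of radius $\gamma$ around $\mathbf I$.

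(2) **Smoothness.** A generator is *$L$-smooth* if $\mathbf U$ is a standard Gaussian vector and $\widehat f$ is $L$-Lipschitz in $\mathbf U$ for every value of its other arguments.

Pan and Bareinboim also use Gaussian blocks in their implementation. We do not restrict the feature mechanisms, or the renderer's dependence on the features and on the other noise. Write $t=\gamma/L$.

**Theorem 4.1 (Smooth fits).** In every diagram, if the true labeling has margin $\gamma$, then every $L$-smooth exact fit satisfies
$$\operatorname{err}\le N\,\Psi\big(t-z(q)\big).$$
In particular, for $\delta\in(0,1)$ it has $\operatorname{err}\le\delta$ whenever
$$t\ge\sqrt{2\ln(1/q)}+\sqrt{2\ln(N/\delta)}.$$
Every $L$-smooth $\varepsilon$-fit satisfies $\operatorname{err}\le N\,\Psi(t-z(q/2))+2\varepsilon/q_0$. ∎

To illustrate, the data constrain $\widehat f(\mathbf v,\cdot)$ only on the noise values that occur together with $\mathbf v$. These have Gaussian measure at least $q$. Margin and smoothness extend correctness to their $t$-neighborhood, which is large by isoperimetry. Once the other noise is fixed, the edit can lead to at most $N$ values of $\mathbf v$.

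### 4.1 Lower Bounds

Fix $\mathcal G$, $P(\mathbf V)$ and the edit. Let $\mathcal E(t)$ be the supremum of $\operatorname{err}$ over all true models with this feature distribution and margin $\gamma$, and over all their $L$-smooth exact fits. By rescaling images, it depends on $\gamma$ and $L$ only through $t$.

Theorem 4.1 combines $N$ isoperimetric estimates by a union bound. Isoperimetry is tight for half-spaces, whereas the noise regions of different feature values must fit together in one model. One might therefore hope for a smaller threshold. The next two theorems rule this out in general.

**Theorem 4.2 (Threshold in an arbitrary diagram).** Fix $\mathcal G$, an edit $do(X=1)$ of a binary feature with $\mathbf S\setminus\{X\}\ne\emptyset$, and $p,\delta\in(0,1)$. Let the features be independent, with $P(X=1)=p$ and each other $V_j$ uniform on $2^{b_j}$ values, where $b_j\ge|\mathbf K|$. Let $\Delta$ be the number of connected components of the bidirected graph on $\mathbf K\setminus\{X\}$. Suppose $b_j\to\infty$ for every $V_j\in\mathbf S\setminus\{X\}$.

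(a) We have
$$\liminf\ \mathcal E\big((1-\delta)\sqrt{8\ln N}\big)\ \ge\ (1-p^{1/\Delta})^{\Delta}.$$

(b) If the domains of the features in $\mathbf S^+\setminus\mathbf S$ stay bounded, then
$$\mathcal E\big((1+\delta)\sqrt{8\ln N}\big)\to0.\qquad∎$$

The condition in (b) is vacuous when every feature is confounded with the image. If $\Delta=1$, the bound in (a) equals $P(X=0)$, so nearly every image that needs editing is edited wrongly. The leading term of the threshold does not depend on how far the exposed features are from $X$.

Under full confounding, we obtain the whole curve $\mathcal E$, for dependent and non-uniform features.

**Theorem 4.3 (Error curve under full confounding).** Suppose that $\mathbf V\cup\{\mathbf I\}$ is a bidirected clique, and that the single edited feature $X$ has no children in $\mathbf Y=\mathbf V\setminus\{X\}$. Define
$$F(t)=\sum_{\mathbf y}\min\Big\{P(X\ne x',\mathbf y),\ \Psi\big(t-z(P(x',\mathbf y))\big)\Big\}.$$
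Let $\alpha=P(X\ne x')$, $\pi=\max_{\mathbf y}P(\mathbf y)$, $\delta\in(0,1)$ and $\lambda=\frac{\ln(1/(\delta\alpha))}{1-\delta\alpha}$. If $\lambda\pi<1/2$, then for all $t>0$,
$$(1-\delta)\,F(t+\tau)\ \le\ \mathcal E(t)\ \le\ F(t),\qquad\text{where }\ \tau=\frac{2\ln\lambda}{z(\lambda\pi)}.\qquad∎$$

For fixed $\alpha$ and $\delta$, the shift $\tau$ tends to zero with $\pi$.

**Corollary 4.4 (Sharp transition).** Let $\mathbf V$ be uniform on $\{0,1\}^k$, and let $\mathbf V\cup\{\mathbf I\}$ be a bidirected clique, with arbitrary acyclic directed edges among the features. Edit one feature, and put
$$t_k=2z(2^{-k})=(1+o(1))\sqrt{8k\ln2}.$$
For every fixed $c>0$, as $k\to\infty$, we have $\mathcal E(t_k-c)\to1/2$ and $\mathcal E(t_k+c)\to0$. ∎

The generator behind Corollary 4.4 has exponentially many noise coordinates. The next example shows that order $\sqrt k$ is already necessary with $k$ coordinates and a sparse diagram.

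**Example 4.5.** Let $X=V_1\leftrightarrow V_2\leftrightarrow\dots\leftrightarrow V_k$, with each feature confounded with $\mathbf I$. Place a scalar $g_j\sim\mathcal N(0,1)$ on the clique $\{V_j,V_{j+1},\mathbf I\}$ for $j<k$, and on $\{V_k,\mathbf I\}$ for $j=k$. With $\sigma_j=\mathbb 1[g_j>0]$, set
$$V_1\leftarrow\sigma_1,\qquad V_j\leftarrow\sigma_{j-1}\oplus\sigma_j\quad(j\ge2).$$
The features are uniform and determine the orthant of $g$. Changing $V_1$ alone gives the features of the opposite orthant, which is at distance $\|g\|$ from $g$. By Lemma A.1 and the law of large numbers, $\mathcal E((1-\delta)\sqrt k)\to1/2$ for every $\delta\in(0,1)$. Theorem 4.1 gives $\mathcal E(2.36\sqrt k)\to0$. ∎

## 5 Conclusions

Fitting the labeled images guarantees Ctf-consistent edits, for all positive feature distributions, exactly when no bidirected path joins the edit to the image. With such a path, a margin and a smooth renderer give an approximate guarantee. In the regimes of Sec. 4.1, the required smoothness is optimal, and it becomes more demanding as the exposed features take more values.

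Two cases remain open. For binary features, we have not determined the threshold in every diagram. For large domains, we have not determined it when the features in $\mathbf S^+\setminus\mathbf S$ also grow.

## A Proofs

We use two published results.

**Fact 1 (Tian and Pearl, 2002).** Let $\mathbf K$ be a union of c-components of $\mathcal G_0$. In any model with this feature diagram and positive distribution $P(\mathbf V)$, the probability of $\mathbf K=\mathbf v_{\mathbf K}$ under $do(\mathbf v_{\mathbf V\setminus\mathbf K})$ is the product $Q(\mathbf v)$ of Definition 2.3.

**Fact 2 (Borell, 1975; Sudakov and Tsirelson, 1978).** Let $\mu$ be a standard Gaussian measure and $A$ a Borel set with $\mu(A)\ge a>0$. For $t>0$,
$$\mu\{u:\operatorname{dist}(u,A)\ge t\}\le\Psi(t-z(a)).$$

We also use $\ln\Psi(y)\sim-y^2/2$ as $y\to\infty$, and the elementary estimates
$$\Psi(y)\le e^{-y^2/2},\qquad\Psi(y+s)\le e^{-ys}\,\Psi(y)\qquad(y,s\ge0).\tag{2}$$
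The first implies $z(a)\le\sqrt{2\ln(1/a)}$.

**Exogenous decomposition.** Split the blocks of a generator into three independent groups:

- $\mathbf U$: the clique meets $\mathbf K$ and contains $\mathbf I$;
- $\mathbf H$: the clique meets $\mathbf K$ and does not contain $\mathbf I$;
- $\mathbf R$: the clique does not meet $\mathbf K$.

A clique that meets $\mathbf K$ has all its features in $\mathbf K$. Hence features in $\mathbf S$ read only $(\mathbf U,\mathbf H)$, features in $\mathbf K\setminus\mathbf S$ read only $\mathbf H$, and features outside $\mathbf K$ read only $\mathbf R$. The renderer has the form $\widehat f(\mathbf v,\mathbf U,\mathbf R)$.

For $\mathbf A\subseteq\mathbf V$, let $E_{\mathbf A}(\mathbf v)$ be the event that the mechanism of each $V_j\in\mathbf A$ returns $v_j$ when its parents are set according to $\mathbf v$. Abbreviate $E_{\rm out}=E_{\mathbf V\setminus\mathbf K}$. Since $\mathbf X\subseteq\mathbf K$,
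$$\{\mathbf V=\mathbf v\}=E_{\mathbf K}(\mathbf v)\cap E_{\rm out}(\mathbf v),\qquad\{\mathbf V_{\mathbf x'}=\mathbf v\}\subseteq E_{\rm out}(\mathbf v).\tag{3}$$

For any $\varepsilon$-fit, Fact 1 gives $\widehat P(E_{\mathbf K}(\mathbf v))=Q(\mathbf v)$. No member of $\mathbf K\setminus\mathbf S^+$ has a parent in $\mathbf S^+$. So marginalizing out $\mathbf S^+$ under $do(\mathbf v_{\mathbf V\setminus\mathbf K})$ gives
$$\widehat P\big(E_{\mathbf K\setminus\mathbf S^+}(\mathbf v)\big)=Q(\mathbf v)/\rho(\mathbf v).\tag{4}$$

### A.1 Proof of Lemma 2.2

The feature mechanisms of an $\varepsilon$-fit are compatible with $\mathcal G_0$ and $P(\mathbf V)$. So $\widehat P(\mathbf W=\mathbf w,\mathbf W_{\mathbf x'}=\mathbf w')$ lies in the optimal bound. This event agrees with the event in (1) unless $h(\mathbf I)\ne\mathbf V$ or $h(\mathbf I_{\mathbf x'})\ne\mathbf V_{\mathbf x'}$. The first exception has probability zero under $P$, hence at most $\varepsilon$ under $\widehat P$. The second has probability $\operatorname{err}$.

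The remaining assertion holds because $X_0$ equals $x_0'$ after the intervention in every structural causal model. ∎

### A.2 Proof of Theorem 3.1

**(a)** If $\mathbf S=\emptyset$, then $\mathbf U$ is empty. Put
$$\beta(\mathbf v)=\widehat P\big(E_{\rm out}(\mathbf v),\ h(\widehat f(\mathbf v,\mathbf R))\ne\mathbf v\big).$$
This event depends only on $\mathbf R$, so it is independent of $E_{\mathbf K}(\mathbf v)$. By (3),
$$\operatorname{err}\le\sum_{\mathbf v}\beta(\mathbf v),\qquad\sum_{\mathbf v}Q(\mathbf v)\beta(\mathbf v)=\widehat P(h(\mathbf I)\ne\mathbf V)\le\varepsilon.$$
Hence $\operatorname{err}\le\varepsilon/q_0$. For $\varepsilon=0$, Lemma 2.2 gives Ctf-consistency.

**(b)** Choose a shortest bidirected path from $\mathbf X$ to the image,
$$X_0=A_0\leftrightarrow A_1\leftrightarrow\dots\leftrightarrow A_\ell\leftrightarrow\mathbf I,\qquad\ell\ge0.$$
None of $A_1,\dots,A_\ell$ is edited. Put independent fair bits $B_0,\dots,B_\ell$ on the successive edges. Set $A_0\leftarrow B_0$ and $A_j\leftarrow B_{j-1}\oplus B_j$, and let every other feature be a private fair bit. The map from $B$ to $A$ is a bijection, so $\mathbf V$ is uniform.

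The renderer reads $B_\ell$ and can therefore compute
$$T=B_\ell\oplus v_{A_0}\oplus\dots\oplus v_{A_\ell}.$$
Without intervention, $T=0$. Under the edit, $T=X_0\oplus x'_0$, where $X_0$ denotes the factual value.

Let the image space be $\mathcal X_{\mathbf V}\times(\mathcal X_{\mathbf V}\cup\{\bot\})$, and let $Z$ be private noise, uniform on $\mathcal X_{\mathbf V}$. Define
$$f^*=\begin{cases}(\mathbf v,\bot)&T=0,\\(\mathbf v,Z)&T=1,\end{cases}\qquad\qquad\widehat f=\begin{cases}(\mathbf v,\bot)&T=0,\\(\mathbf v^\circ,\mathbf v)&T=1.\end{cases}$$
The true renderer $f^*$ is onto, and $h$ is the first coordinate. The renderer $\widehat f$ is also invertible: read the second coordinate unless it is $\bot$, and otherwise read the first.

The two renderers agree when $T=0$, so the fit is exact. When $X_0\ne x'_0$, which has probability $1/2$, the edited image has label $\mathbf v^\circ$. Otherwise it is labeled correctly. Lemma 2.2 completes the proof.

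**(c)** Let the true renderer also return $(\mathbf v,Z)$ whenever a private Bernoulli$(\varepsilon)$ bit equals one. Every image now has positive probability, and $h$ is unchanged. The distribution $P(\mathbf V,\mathbf I)$ moves by $\varepsilon$ in total variation. ∎

### A.3 Proofs of Proposition 3.2 and Corollary 3.3

For the proposition, every clique containing $X$ lies inside the clique in the hypothesis. Merge their blocks into the block of that clique. The renderer can then evaluate the true mechanism $f_X$.

Choose distinct images $\mathbf i_{\mathbf v}$ of probability zero with $h_X(\mathbf i_{\mathbf v})\ne x'$, one for each $\mathbf v$, and call them *reserved*. Since $P(\mathbf v)>0$, there is also an unreserved image $\mathbf j_{\mathbf v}$ with label $\mathbf v$. On input $(\mathbf v,\mathbf u)$, the new renderer acts as follows.

- If $v_X\ne f_X(\mathbf v_{\mathrm{Pa}(X)},\mathbf u)$, it returns $\mathbf i_{\mathbf v}$.
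- Otherwise it returns $f^*(\mathbf v,\mathbf u)$, replaced by $\mathbf j_{\mathbf v}$ if that image is reserved.

An inverse maps $\mathbf i_{\mathbf v}$ to $\mathbf v$ and equals $h$ elsewhere. Without intervention, the first case never occurs and the replacement has probability zero, so the fit is exact. The edit leaves the parents of $X$ unchanged. Hence the first case occurs after the edit exactly when $X\ne x'$.

For the corollary, keep the true feature mechanisms. Let the renderer use private noise to draw from $P(\mathbf I\mid\mathbf V=\mathbf v)$. This law is concentrated on $h^{-1}(\mathbf v)$, so the sampler can be chosen to take all its values there. The result is an exact fit in $\Omega(\mathcal G^-)$. The proof of Theorem 3.1(a) uses the absence of exposed features only for the generator. It therefore applies to every exact fit in $\Omega(\mathcal G^-)$. The optimal bounds are unchanged, since $\mathcal G_0$ is unchanged. ∎

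### A.4 Proof of Theorem 4.1

Let $D_{\mathbf v}$ be the closed set of images around which $h$ equals $\mathbf v$ on the open ball of radius $\gamma$. The margin assumption gives $P(\mathbf I\in D_{\mathbf V})=1$. Define
$$A(\mathbf v,\mathbf r)=\{\mathbf u:\widehat f(\mathbf v,\mathbf u,\mathbf r)\in D_{\mathbf v}\},\qquad\theta(\mathbf v,\mathbf r)=\widehat P\big(\mathbf U\notin A(\mathbf v,\mathbf r)\mid E_{\mathbf K}(\mathbf v)\big).$$

**Step 1: the fit controls $\theta$.** By (3) and independence,
$$\sum_{\mathbf v}Q(\mathbf v)\,\mathbb E\big[\mathbb 1_{E_{\rm out}(\mathbf v)}\,\theta(\mathbf v,\mathbf R)\big]=\widehat P(\mathbf I\notin D_{\mathbf V})\le\varepsilon.\tag{5}$$
Call $(\mathbf v,\mathbf r)$ *good* if $\theta=0$ in the exact case, and if $\theta\le1/2$ in the approximate case. By (3), the probability that $(\mathbf V_{\mathbf x'},\mathbf R)$ is not good is at most
$$\sum_{\mathbf v}\widehat P\big(E_{\rm out}(\mathbf v),\ (\mathbf v,\mathbf R)\text{ is not good}\big).$$
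By (5), this sum is zero in the exact case and at most $2\varepsilon/q_0$ in the approximate case.

**Step 2: a good pair is rendered correctly for most $\mathbf u$.** Let $\mu$ be the law of $\mathbf U$. The event $E_{\mathbf K\setminus\mathbf S^+}(\mathbf v)$ contains $E_{\mathbf K}(\mathbf v)$ and depends only on $\mathbf H$. By (4),
$$(1-\theta(\mathbf v,\mathbf r))\,Q(\mathbf v)=\widehat P\big(E_{\mathbf K}(\mathbf v),\,\mathbf U\in A(\mathbf v,\mathbf r)\big)\le\frac{Q(\mathbf v)}{\rho(\mathbf v)}\,\mu(A(\mathbf v,\mathbf r)).$$
Thus $\mu(A(\mathbf v,\mathbf r))\ge(1-\theta(\mathbf v,\mathbf r))\rho(\mathbf v)$.

If $\operatorname{dist}(\mathbf u,A(\mathbf v,\mathbf r))<t$, then $\widehat f(\mathbf v,\mathbf u,\mathbf r)$ is at distance less than $\gamma$ from a point of $D_{\mathbf v}$, so its label is $\mathbf v$. For a good pair in the exact case, Fact 2 gives
$$\mu\{\mathbf u:h(\widehat f(\mathbf v,\mathbf u,\mathbf r))\ne\mathbf v\}\le\Psi\big(t-z(\rho(\mathbf v))\big).\tag{6}$$
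In the approximate case, the same holds with $\rho(\mathbf v)/2$ in place of $\rho(\mathbf v)$.

**Step 3: the edit reaches few values.** Condition on $(\mathbf H,\mathbf R)$, which leaves the law of $\mathbf U$ unchanged. Every feature outside $\mathbf S$ is now a fixed function of its parents, and $\mathbf X$ is set to $\mathbf x'$. By recursion in topological order, $\mathbf V_{\mathbf x'}$ is determined by its coordinates in $\mathbf S\setminus\mathbf X$. It therefore belongs to a list of at most $N$ values that depends only on $(\mathbf H,\mathbf R)$.

Sum (6) over the good values in this list, use $\rho\ge q$, and add the probability from Step 1. This proves both error bounds. The sufficient condition on $t$ follows from (2). ∎

### A.5 Proof of Theorem 4.2

The first lemma turns distances in noise space into failed edits.

**Lemma A.1.** Let $\mathbf X=\{X\}$. Take feature mechanisms compatible with $\mathcal G$ that induce $P(\mathbf V)$, with $\mathbf U$ standard Gaussian. For each $\mathbf v$ with $v_X=x'$, let $A_{\mathbf v}$ be a nonempty closed set that contains $\mathbf U$ almost surely on $\{\mathbf V=\mathbf v\}$. Then
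$$\mathcal E(t)\ge\Pr\big(\operatorname{dist}(\mathbf U,A_{\mathbf V_{x'}})>t\big).$$
On this event, the generator constructed below renders $X$ wrongly.

*Proof.* Code each domain by consecutive integers, and let $x''\in\{x'-1,x'+1\}$ be a value of $X$. Both models use the given feature mechanisms. The true renderer returns $(2\gamma\mathbf v,\mathbf v)\in\mathbb R^{2d}$. The labeling $h$ divides the first $d$ coordinates by $2\gamma$ and rounds each to the nearest value of its domain. It has margin $\gamma$.

The generator uses the true renderer when $v_X\neq x'$. When $v_X=x'$, it returns
$$\Big(2\gamma\mathbf v+(x''-x')\min\{L\operatorname{dist}(\mathbf u,A_{\mathbf v}),\,2\gamma\}\,\mathbf e_X,\ \ \mathbf v\Big),$$
where $\mathbf e_X$ is the coordinate vector of $X$. This renderer is $L$-Lipschitz in $\mathbf u$, and its last $d$ coordinates give an inverse. Without intervention the distance vanishes almost surely, so the fit is exact. If the distance exceeds $t$, the displacement lies in $(\gamma,2\gamma]$, and $h_X=x''$. ∎

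For $1\le i\le M$ and $\sigma\in\{0,1\}$, define the closed cone
$$C(i,\sigma)=\{y\in\mathbb R^M:(2\sigma-1)\,y_i=\|y\|_\infty\}.$$

**Lemma A.2.** Let $g$ be standard Gaussian in $\mathbb R^M$, and let $J=\arg\max_i|g_i|$ and $\sigma=\mathbb 1[g_J>0]$. The pair $(J,\sigma)$ is uniform. For fixed $\eta\in(0,1)$, with probability tending to one as $M\to\infty$,
$$\operatorname{dist}\big(g,C(J,1-\sigma)\big)\ge(1-\eta)\sqrt{8\ln M}.$$

*Proof.* Uniformity follows from symmetry. Put $a=\sqrt{2\ln M}$, and call a coordinate *large* if $|g_i|\ge(1-\eta/2)a$. The number of large coordinates is binomial with mean $M^{1-(1-\eta/2)^2+o(1)}\to\infty$. With probability tending to one there are at least $16/\eta^2$ of them, and then $J$ is large.

On this event, take any $y\in C(J,1-\sigma)$. If $\|y\|_\infty\ge(1-\eta)a$, then $|g_J-y_J|\ge2(1-\eta)a$, because the two numbers have opposite signs. Otherwise, each large coordinate contributes at least $(\eta a/2)^2$ to $\|g-y\|^2$, so $\|g-y\|\ge2a$. ∎

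**Proof of (a).** We construct features that specify a cone for the noise of each $V_j\in\mathbf S\setminus\{X\}$, in such a way that the edit can reverse all the cones at once.

*Noise.* Choose a spanning tree of the bidirected graph on $\mathbf K$, rooted at $X$, in which $X$ has exactly $\Delta$ children. For each $V_j\in\mathbf K\setminus\{X\}$, place an independent bit $\kappa_j$ on the edge to its tree parent. The $\Delta$ bits on edges at $X$ are the *root keys*. Each equals one with probability $p^{1/\Delta}$. All other keys are fair.

For each $V_j\in\mathbf S\setminus\{X\}$, place a standard Gaussian vector $g_j$ of dimension $M_j=2^{b_j-|\mathbf K|}$ on the edge $V_j\leftrightarrow\mathbf I$. Define $(J_j,\sigma_j)$ from $g_j$ as in Lemma A.2. Thus $\mathbf U=(g_j)_j$.

*Features.* Let $X$ be the product of the root keys, so that $X=1$ with probability $p$. Each $V_j\in\mathbf K\setminus\{X\}$ is a string of $b_j$ bits consisting of

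- the parity $\kappa_j\oplus\kappa_c$ for each tree child $V_c$;
- if $V_j\in\mathbf S$, the parity $\kappa_j\oplus\sigma_j$ and the index $J_j$;
- private fair bits in the remaining positions.

There is room, because $V_j$ has at most $|\mathbf K|-2$ tree children. Features outside $\mathbf K$ are private uniform variables. Every mechanism reads only blocks that it is allowed to read, and ignores its parents in $\mathcal G$.

Fix the root keys. Solving outward from the root shows that the map from the fair keys and the signs $\sigma_j$ to the parities is a bijection. Hence the features other than $X$ are jointly uniform given the root keys. The model therefore induces $P(\mathbf V)$.

*Cones.* Given $\mathbf v$ with $v_X=1$, set all root keys to one and solve the parity equations. This yields signs $\sigma_j(\mathbf v)$, and the indices $J_j(\mathbf v)$ can be read directly. Put
$$A_{\mathbf v}=\prod_{V_j\in\mathbf S\setminus\{X\}}C\big(J_j(\mathbf v),\sigma_j(\mathbf v)\big).$$
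If $X=1$, the root keys really are all one, so $\mathbf U\in A_{\mathbf V}$.

*The edit.* All root keys are zero with probability $(1-p^{1/\Delta})^\Delta$, independently of $\mathbf U$. The edit changes no feature other than $X$. On this event, solving the parity equations for $\mathbf V_{x'}$ therefore complements every key and every sign. Apply Lemma A.2 with $\eta=\delta/2$ to each $g_j$. With conditional probability tending to one,
$$\operatorname{dist}(\mathbf U,A_{\mathbf V_{x'}})^2\ge8(1-\delta/2)^2\sum_j\ln M_j=8(1-\delta/2)^2\big(\ln N-O(1)\big).$$
For large $N$, this exceeds $8(1-\delta)^2\ln N$. Lemma A.1 proves (a).

**Proof of (b).** The features are independent, so $\rho(\mathbf v)=P(\mathbf v_{\mathbf S^+})$. By hypothesis, $q\ge c/N$ for a constant $c>0$. For $t=(1+\delta)\sqrt{8\ln N}$ and large $N$,
$$t-z(q)\ge t-\sqrt{2\ln(N/c)}\ge(1+\delta)\sqrt{2\ln N}.$$
Theorem 4.1 and (2) give $\mathcal E(t)\le N^{1-(1+\delta)^2}\to0$. ∎

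### A.6 Proof of Theorem 4.3

Write $a_{\mathbf y}=P(X\ne x',\mathbf y)$ and $b_{\mathbf y}=P(x',\mathbf y)$. Since $X$ has no children among the features, $\mathbf V_{x'}=(x',\mathbf Y)$.

**Upper bound.** If $X=x'$, the edit changes nothing, so almost surely there is no error. The probability of an error with $X\ne x'$ and $\mathbf Y=\mathbf y$ is at most $a_{\mathbf y}$.

Here $\mathbf K=\mathbf S=\mathbf V$, so $\rho=P$ and $E_{\rm out}$ is the sure event. By (5), the pair $((x',\mathbf y),\mathbf R)$ is almost surely good. By (6), the same probability is therefore also at most $\Psi(t-z(b_{\mathbf y}))$. Summing over $\mathbf y$ gives $\mathcal E(t)\le F(t)$.

**Lower bound.** We pack Gaussian space with regions that lie in pairs of opposite half-spaces. Their masses will be
$$m^-_{\mathbf y}=b_{\mathbf y},\qquad m^+_{\mathbf y}=(1-\delta)\min\{a_{\mathbf y},\,\Psi(t+\tau-z(b_{\mathbf y}))\}.$$
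Each mass lies in $(0,\pi]$, and their total is at most $1-\delta\alpha$. Note that $\lambda>1$.

Place a standard Gaussian vector $\mathbf U=(g_{\mathbf y})_{\mathbf y}$ on the full clique, and define
$$H^-_{\mathbf y}=\{g_{\mathbf y}\le-z(\lambda m^-_{\mathbf y})\},\qquad H^+_{\mathbf y}=\{g_{\mathbf y}\ge z(\lambda m^+_{\mathbf y})\}.$$
These half-spaces have measures $\lambda m^\pm_{\mathbf y}$. The two with the same $\mathbf y$ are disjoint, because $\lambda\pi<1/2$.

*Packing.* We claim that there are pairwise disjoint Borel sets $B^\pm_{\mathbf y}\subseteq H^\pm_{\mathbf y}$ of measures $m^\pm_{\mathbf y}$.

Take any subfamily of the half-spaces. Let $s$ be the sum of its masses $m^\pm_{\mathbf y}$, and let $s_{\mathbf y}$ be the part of this sum with index $\mathbf y$. By independence of the coordinates, the union of the subfamily has measure
$$1-\prod_{\mathbf y}(1-\lambda s_{\mathbf y})\ \ge\ 1-e^{-\lambda s}\ \ge\ s.$$
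For the last step, the function $1-e^{-\lambda s}-s$ is concave, and it vanishes at $s=0$ and at $s=1-\delta\alpha$.

This is Hall's condition for supplying the masses $m^\pm_{\mathbf y}$ from the finitely many cells cut out by the half-spaces, where a cell may supply any half-space containing it. The max-flow min-cut theorem gives a fractional assignment. Gaussian measure has no atoms, so each cell can be split accordingly. This proves the claim.

*Features.* Set $\mathbf V=(x',\mathbf y)$ on $B^-_{\mathbf y}$. The complement of all the sets $B^\pm_{\mathbf y}$ has measure $\sum_{\mathbf y}(a_{\mathbf y}-m^+_{\mathbf y})$. Use it to enlarge the $B^+_{\mathbf y}$ to disjoint sets of measures $a_{\mathbf y}$. On the enlarged set, put $\mathbf Y=\mathbf y$, and give each value $x\ne x'$ a part of measure $P(x,\mathbf y)$.

Every feature reads $\mathbf U$, so this defines valid mechanisms that induce $P(\mathbf V)$. The sets $A_{(x',\mathbf y)}=H^-_{\mathbf y}$ satisfy the hypothesis of Lemma A.1.

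*Distances.* Let $0<m\le\pi$. Apply the second estimate in (2) with $y=z(\lambda m)$ and $s=z(m)-z(\lambda m)$. It gives
$$z(m)-z(\lambda m)\le\frac{\ln\lambda}{z(\lambda m)}\le\frac\tau2.$$
On $B^+_{\mathbf y}$, we therefore have
$$\operatorname{dist}(\mathbf U,H^-_{\mathbf y})\ge z(\lambda m^+_{\mathbf y})+z(\lambda b_{\mathbf y})\ge z(m^+_{\mathbf y})+z(b_{\mathbf y})-\tau>t.$$
The last inequality holds because $m^+_{\mathbf y}<\Psi(t+\tau-z(b_{\mathbf y}))$. Lemma A.1 now gives
$$\mathcal E(t)\ge\sum_{\mathbf y}m^+_{\mathbf y}=(1-\delta)F(t+\tau).\qquad∎$$

### A.7 Proof of Corollary 4.4

Put $z_k=z(2^{-k})$. Here $N=2^{k-1}$ and $q=2^{-k}$. By Theorem 4.1 and (2),
$$\mathcal E(t_k+c)\le2^{k-1}\Psi(z_k+c)\le\tfrac12e^{-cz_k}\to0.$$

The lower-bound construction in A.6 uses no directed edges among the features, so it applies whatever these edges are. We have $\alpha=1/2$ and $\pi=2^{1-k}$. For fixed $\delta$ and large $k$, it follows that $\lambda\pi<1/2$ and $\tau<c$. Then $F(t_k-c+\tau)=1/2$, and so $\mathcal E(t_k-c)\ge(1-\delta)/2$.

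Finally, $\mathcal E\le P(X\neq x')=1/2$, because an exact fit almost surely makes no error when $X=x'$. Letting $\delta\to0$ completes the proof. ∎

## B Connection to Related Works

### B.1 Counterfactual Image Generation

ASCMs, care sets and Ctf-consistency are due to Pan and Bareinboim (2024). The feature-level argument in Lemma 2.2 is theirs, and their conclusion stands when $\mathbf S=\emptyset$. Pan and Bareinboim (2025) obtain consistency for a class of disentangled latent spaces. Chen et al. (2026) build on ASCMs to generate images under unobserved confounding. We make no claim about the theorems of those two papers.

The rendering error is a population version of the *effectiveness* metric of Monteiro et al. (2023). Ribeiro et al. (2023) observe that trained decoders can ignore counterfactual conditioning. Their models are Markovian, so the mechanism studied here is a different one. Example 1.1 is a generative form of shortcut learning (Geirhos et al., 2020).

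### B.2 Causal Identification

Tian and Pearl (2002) show that the effect of one variable on all others is identifiable exactly when no bidirected path joins it to any of its children. Theorem 3.1 involves only the child $\mathbf I$. For instance, if $X\to Y$ and $X\leftrightarrow Y$ and the image is unconfounded, the effect is not identifiable, yet every exact fit is Ctf-consistent. Our use of parities along bidirected edges follows the non-identifiability constructions of Shpitser and Pearl (2006).

Tan et al. (2024) show that neural causal models which fit approximately in Wasserstein distance can give wrong effects, and that Lipschitz regularization gives asymptotically valid bounds. In our lower bounds for smooth generators, the fit is exact and all internal feature counterfactuals lie within their bounds. The error is entirely in the rendered image.

### B.3 Gaussian Isoperimetry for Generators

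Fawzi et al. (2018) combine a smooth generator with Gaussian isoperimetry to bound adversarial robustness, with half-spaces as the extremal case. Salmona et al. (2022) use the same inequality to bound the Lipschitz constant needed for multimodal data. Step 2 of A.4 uses this idea. What is added here is the reduction to the exposed set, and the constructions in A.5 and A.6. They make all the isoperimetric estimates nearly tight at once, while respecting the diagram and reproducing the data exactly.

## C Frequently Asked Questions

**Q1. Does assuming that every image is possible restore the original theorem?**

**Answer.** It does if the image space is countable, every image has positive probability, and the fit is exact. The two labelings then agree everywhere. By Theorem 3.1(c), this assumption yields no bound in terms of $\mathcal G$, $P(\mathbf V)$ and $\varepsilon$ that vanishes with $\varepsilon$ when $\mathbf S\ne\emptyset$. Theorems 3.1(a) and 4.1 both cover approximate fits.

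**Q2. Do the lower bounds show that trained editors fail?**

**Answer.** No. They are worst-case statements about what follows from the diagram, the fit, the margin and the Lipschitz constant. A particular optimizer may select a good generator, and Corollary 3.3 shows that one always exists. Below the thresholds of Sec. 4.1, a proof that the selected generator is good must use some further property of the data or of the training procedure.
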